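# A DOUBLY LOGARITHMIC BOUND FOR NEWTON'S METHOD ON THE LOG BARRIER FUNCTION OF A LINEAR PROGRAM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Osborne observed that the first step of a special line search for the log barrier function has a closed form along the Newton direction. It is shown that if the search is stopped there, then the barrier parameter $\mu$ can be given its final value at the outset. For a linear program with a bounded nonempty optimal set, and any fixed strictly feasible starting point, the objective comes within $O(\mu)$ of its optimum in $O(\log\log 1/\mu)$ Newton steps. Degeneracy is allowed. If the optimum is unique, the same order of work reaches the region of quadratic convergence, for which the standard estimate is $O(1/\mu)$. For the exact line search and the usual damped step, the bound $O(\log 1/\mu)$ is proved. The constants in these bounds may be exponential in the dimension. Examples show that each order in $\mu$ is attained, using a starting point that depends on $\mu$ in the case of the exact search.

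## 1. Introduction

Barrier methods reduce their parameter gradually because Newton's method is distrusted when the parameter is small. Osborne [13, Remark 4.1] gave a reason: the sphere of attraction has radius at most $O(\mu)$. He stabilized the iteration by a line search due to M. H. Wright [16] (see also [11]), and noted that its first step can be written down at once [13, Remark 4.4]. The question asked here is what happens if the search stops after this step and $\mu$ is made small from the start.

Consider the problem

$$\min_{x\in X}c^Tx;\qquad X=\{x: r_i(x)=a_i^Tx-b_i\ge0,\ i=1,\dots,n\},\tag{LP1}$$

where $c\ne0$ and the $n\times p$ matrix $A$ with rows $a_i^T$ has rank $p$. It is assumed throughout that some point has $r(x)>0$, and that the optimal set is nonempty and bounded. The optimal value is $z^*$. Then $A^Tu=c$ has a positive solution, and

$$B(x,\mu)=c^Tx-\mu\sum_{i=1}^n\log r_i(x)$$

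has compact level sets. With $\mu$ fixed, the iteration has the following form.

(i) At $x=x^k$ compute $h=-\nabla^2B^{-1}\nabla B$ and

$$d_i=a_i^Th/r_i,\qquad \delta=\|d\|_2,\qquad \theta=\max(0,-d_1,\dots,-d_n).$$

(ii) Choose $\lambda$ and set $x^{k+1}=x^k+\lambda h$.

Three choices of $\lambda$ are of interest: the damped step $1/(1+\delta)$ of [12], the exact minimizer $\lambda^*$, and Osborne's first step

$$\lambda^1=1/(1+\theta).$$

A step is called *admissible* if $1/(1+\delta)\le\lambda\le\lambda^*$. This includes $\lambda^1$. The minimization is regarded as complete when $\delta\le1/4$. Then $u_i=\mu(1-d_i)/r_i$ is dual feasible with duality gap at most $5n\mu/4$, and further steps of length $\lambda^1$ converge quadratically.

**THEOREM 1.1.** *Let $\lambda=\lambda^1$ at every step. Suppose $r_i(x^0)\ge\mu$ for all $i$, and $c^Tx^0-z^*\le\tau\mu$ with $\tau\ge3$. Let $V$ be the number of distinct values of $c^Tx$ at the vertices of $X$. There are constants $C,\gamma>0$, depending only on $A$ and $c$, such that with*

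$$N=50\,n^2V\log\log\tau+C$$

*the following hold:*

(i) *$r_i(x^k)\ge\gamma\mu$ for all $i$ and $k$;*

(ii) *$c^Tx^k-z^*\le C\mu$ for all $k\ge N$;*

(iii) *if LP1 has a unique solution, then $\delta(x^k)\le1/4$ for all $k\ge N$.*

A *basis* $\sigma$ is a set of indices of $p$ independent rows. Let $u^\sigma$ be the solution of $A^Tu=c$ that vanishes off $\sigma$. Put $Z=\{b^Tu^\sigma:\sigma\text{ a basis}\}$, and let $W$ be the maximum over $i$ of the number of distinct values of $|u_i^\sigma|$. Both $|Z|$ and $W$ are at most $\binom np$.

**THEOREM 1.2.** *Let every step be admissible. Suppose $A^Tu^0=c$ and $1/\tau\le u_i^0r_i(x^0)/\mu\le\tau$ for all $i$, where $\tau\ge3$. Then $\delta\le1/4$ is reached within*

$$C_0\,n\,|Z|\,(W+n)\log(n\tau)$$

*steps, where $C_0$ is an absolute constant.*

REMARK 1.1. For a fixed problem and a fixed strictly feasible $x^0$, both theorems apply for small $\mu$ with $\tau=O(1/\mu)$. If $x^0$ completes the minimization of $B(\cdot,\mu/\alpha)$, where $\alpha<1$, then Theorem 1.2 applies with $\tau=3/\alpha$. Thus reducing the parameter by the factor $\alpha$ costs at most $C(n)\log(3/\alpha)$ Newton steps, whatever the data.

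The best general estimate known to me for these iterations is proportional to the initial excess of $B/\mu$ over its minimum [12], [6]. It gives $O(1/\mu)$ steps from a fixed point, and $O(n/\alpha)$ after a reduction of the parameter [4, Section 11.5]. The sharper results of S. J. Wright and Jarre [17], [18] are local to the solution.

Methods that stay near the central trajectory are better understood. Monteiro and Tsuchiya [10] obtained doubly logarithmic dependence on $\mu$ for a primal-dual predictor-corrector method, with much better dependence on $n$ than is found here. The methods of [15] and [1] terminate finitely. The point of Theorem 1.1 is that the doubly logarithmic order needs no trajectory, no sequence of parameters and no dual iterate.

For small $\mu$ the Newton direction is initially close to the affine scaling direction, and $\lambda^1$ goes almost to the boundary. Affine scaling trajectories can follow edges there [9], and long affine scaling steps can converge to a nonoptimal point [8]. The proof must therefore deal with passage close to nonoptimal, possibly degenerate, faces. Section 2 collects estimates for the Newton correction, Sections 3 and 4 prove the theorems, and Section 5 gives the examples.

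## 2. The Newton correction

Dividing $x$ and $b$ by $\mu$ leaves $d$ and $\lambda$ unchanged, so from now on $\mu=1$ and $f=B(\cdot,1)$. Except in Section 4, constants and $O(\cdot)$ terms may depend on $A$ and $c$. They never depend on $b$, and hence not on the original $\mu$.

Let $e$ be the vector of ones, $R=\operatorname{diag}(r_i)$, $H=A^TR^{-2}A$, and let $P=R^{-1}AH^{-1}A^TR^{-1}$, an orthogonal projector. Put

$$q=Pe,\qquad y=R^{-1}AH^{-1}c,\qquad s=\|y\|.$$

Then $\|q\|\le\sqrt n$ and

$$d=q-y,\quad c^Th=y^Td,\quad A^TR^{-1}(e-q)=0,\quad A^TR^{-1}(e-d)=c.\tag{2.1}$$

If $A^Tu=c$ then $y=PRu$, so that

$$s\le\|Ru\|,\qquad \delta\le\|e-Ru\|.\tag{2.2}$$

A superscript $+$ refers to the next iterate. Thus $r_i^+=r_i(1+\lambda d_i)$. The fall in the objective is $\eta=c^Tx-c^Tx^+$.

**LEMMA 2.1.** (i) *The step $\lambda=\lambda^1$ is admissible. It gives $\delta^+\le2\delta^2$ and*

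$$-\log(1+\lambda d_i)\le\lambda\left(-d_i+\tfrac12d_i^2\right).\tag{2.3}$$

*For any admissible step:*

(ii) *if $\delta>1/4$, then $f$ falls by at least $1/40$;*

(iii) *$\sum_i r_i/r_i^+\le n+\eta$, and in particular $\eta>-n$;*

(iv) *if $s\ge2\sqrt n$, then $\delta\le\frac32s$, $\ \lambda s\ge\frac12$, and $\frac12\lambda s^2\le\eta\le\frac32\lambda s^2$.*

PROOF. The derivative of $f(x+th)$ is

$$L(t)=\sum_i d_i^2\Big(\frac{t}{1+td_i}-1\Big).$$

For $0\le t\le\lambda^1$ we have $1+td_i\ge1-\lambda^1\theta=\lambda^1$. Hence $L(\lambda^1)\le0$, as in [13, Theorem 4.1]. Since $\theta\le\delta$, the step is admissible. Integrating $td_i^2/(1+td_i)\le td_i^2/\lambda^1$ gives (2.3). With $u=R^{-1}(e-d)$,

$$1-r_i^+u_i=(1-\lambda)d_i+\lambda d_i^2 .$$

As $1-\lambda^1\le\delta$, (2.2) gives $\delta^+\le2\delta^2$.

The same integration with $\delta$ in place of $\theta$ shows that the damped step reduces $f$ by at least $\delta^2/(2+2\delta)$. By convexity every admissible step does as well, which proves (ii).

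Part (iii) follows from $0\ge\lambda L(\lambda)=\sum r_i/r_i^+-n-\eta$. Part (iv) follows from $\delta\le s+\sqrt n$ and $\eta=\lambda(s^2-y^Tq)$. ∎

Let $Z_X$ be the set of values of $c^Tx$ at the vertices of $X$, so that $|Z_X|=V$ and $z^*\in Z_X$. Estimates of the type in part (ii) of the next lemma are familiar from [5], [14] and [15]. The second moment calculation in its proof is of the kind used in volume sampling [2].

**LEMMA 2.2.** *There is a constant $K\ge1$ such that, at every strictly feasible point,*

(i) *if $y_i\ne0$, then $\frac12|y_i|\le r_i|u_i^\sigma|\le2s^2/|y_i|$ for some basis $\sigma$;*

(ii) *$|y_i|\le Kr_i$, $\ |y_i|\le Ks^2/r_i$, and $|P_{ij}|\le K\min(r_i/r_j,\,r_j/r_i)$;*

(iii) *$\operatorname{dist}(c^Tx,Z)\le\sqrt n\,s$ and $\operatorname{dist}(c^Tx,Z_X)\le Ks$.*

PROOF. Let $G=R^{-1}A$ and $\pi_\sigma=(\det G_\sigma)^2/\det H$. These weights sum to one. The determinantal formula for least squares solutions [3], transposed, states that

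$$y=\sum_\sigma\pi_\sigma Ru^\sigma .$$

For $i\in\sigma$, Cramer's rule shows that $r_iu_i^\sigma\det G_\sigma$ is the determinant of $G_\sigma$ with row $i$ replaced by $c^T$. The Cauchy–Binet formula therefore gives

$$\sum_\sigma\pi_\sigma(r_iu_i^\sigma)^2\le\frac{\det(H+cc^T)-\det H}{\det H}=s^2 .$$

If (i) failed, every $\sigma$ would satisfy

$$r_i|u_i^\sigma|<\tfrac12|y_i|+(r_iu_i^\sigma)^2|y_i|/(2s^2),$$

and averaging would give $|y_i|<|y_i|$.

The first two estimates in (ii) follow from (i). The third follows from the first with $a_j$ in place of $c$, and the symmetry of $P$.

For (iii), the minimum of $\sum r_i|u_i|$ subject to $A^Tu=c$ is attained at some $u^\sigma$. It is at most $\|y\|_1\le\sqrt n\,s$. Since $c^Tx-b^Tu^\sigma=r^Tu^\sigma$, the first bound follows.

Also $r_i=O(s)$ on the support $J$ of this $u^\sigma$. Starting from $x$, repeat the following while some $a_i$, $i\in J$, lies outside the span of the active rows. Choose a direction that keeps these rows active and decreases $r_i$ at unit rate, and move until a new constraint becomes active. The directions can be taken from a finite list depending only on $A$. Each move increases the rank of the active rows, so there are at most $p$ moves, each of length $O(s)$. At the end the active rows span $c$. The objective is then constant on the face reached, and this face contains a vertex. ∎

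Call a number $t$ *regular* if $\operatorname{dist}(t,Z)\ge3n$ or $\operatorname{dist}(t,Z_X)\ge3Kn$. Every number has a regular number within $O(1)$ above it.

**LEMMA 2.3.** *Let the steps be admissible. Once the objective is at or below a regular number, it remains so. The iterates whose objective values lie in a given interval with regular end points are consecutive.*

PROOF. By Lemma 2.1, a step that raises the objective has $s<2\sqrt n$ and raises it by less than $n$. By Lemma 2.2(iii), the closed interval it traverses contains no regular number. ∎

## 3. The first step of the line search

The hypotheses of Theorem 1.1 are assumed in this section. Since $1+\lambda^1d_i\ge1/(1+|d_i|)$ and $|d_i|\le\sqrt n+Kr_i$,

$$1/r_i^+\le(1+\sqrt n)/r_i+K.\tag{3.1}$$

The barrier term can vary by an amount of order $\log\tau$, so $f$ is too coarse a measure of progress. It is replaced by functions in which each logarithm carries a slowly varying weight.

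**LEMMA 3.1.** *Let $\omega:(0,\infty)\to[0,1]$ satisfy $|\omega(r)-\omega(r')|\le\varepsilon|\log(r/r')|$, and let $\psi'(r)=-\omega(r)/r$. Put $\omega_i=\omega(r_i)$ and $\Omega=\operatorname{diag}(\omega_i)$. Then*

$$\psi(r_i^+)-\psi(r_i)\le\lambda\left\{-\omega_id_i+\tfrac12(\omega_i+\varepsilon)d_i^2\right\},\tag{3.2}$$

*and, whenever $Pv=v$,*

$$e^T\Omega v=q^T\Omega v+O(\varepsilon\|v\|).\tag{3.3}$$

PROOF. Put $t=\log(1+\lambda d_i)$. The left side of (3.2) is at most $-\omega_it+\frac12\varepsilon t^2$. The inequality $|\log z|\le|z-1|/\sqrt z$, with $1+\lambda d_i\ge\lambda$, gives $t^2\le\lambda d_i^2$. Now use (2.3).

By Lemma 2.2(ii), the $(i,j)$ entry of $P\Omega-\Omega P$ has modulus at most $K\varepsilon\xi\exp(-\xi)\le K\varepsilon$, where $\xi=|\log(r_i/r_j)|$. Since $e^T\Omega v=e^T\Omega Pv$, (3.3) follows. ∎

The first application gives weight only to very small residuals.

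**LEMMA 3.2.** *There is a constant $\gamma>0$ such that $r_i(x^k)\ge\gamma$ for all $i$ and $k$.*

PROOF. Put $\rho=1/(1+\sqrt n+K)$ and

$$\omega(r)=\min\{1,\varepsilon\log^+(\rho/r)\},$$

where $\log^+=\max(0,\log)$. Take $\psi=0$ on $[\rho,\infty)$, and let $\Psi=\sum\psi(r_i)$. Then $\Psi(x^0)=0$.

By (3.1), an index with $r_i\ge1$ contributes nothing to $\Psi$ or $\Psi^+$. For the other indices, $|y_i|\le Kr_i$ gives $d_i=O(1)$ and $\omega_iy_i=O(\varepsilon)$. Hence Lemma 3.1 yields

$$\Psi^+-\Psi\le\lambda\left\{-e^T\Omega q+\tfrac12q^T\Omega q+O(\varepsilon)\right\}=\lambda\left\{-\tfrac12q^T\Omega q+O(\varepsilon)\right\}.\tag{3.4}$$

If $r_i(x)<1$ then $a_i^T(x^0-x)>0$. So there is a vector $g$, from a finite list depending only on $A$, with $a_i^Tg\ge1$ for all such $i$. Put $m=\min r_i$. By (2.1),

$$\sum_i(m/r_i)(1-q_i)\,a_i^Tg=0.$$

Choose a constant $T\ge1$ so large that the terms with $r_i>Tm$ total less than $1/2$ in modulus.

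Suppose that $Tm\le\rho\exp(-1/\varepsilon)$. Some index with $r_i\le Tm$ must have $q_i>1/2$, since otherwise these terms would total at least $1/2$. This index has $\omega_i=1$, so $q^T\Omega q>1/4$. Fix $\varepsilon$ small enough that (3.4) then gives $\Psi^+<\Psi$.

If instead $Tm>\rho\exp(-1/\varepsilon)$, then $\Psi^+=O(1)$ by (3.1). Thus $\Psi$ is bounded by a constant along the whole sequence. The result follows because $\psi\ge0$ and $\psi(r)\to\infty$ as $r\to0$. ∎

The next lemma is the source of the double logarithm. A short step reduces the residual that limits it by a very large factor, and this cannot happen many times in succession.

**LEMMA 3.3.** *Let $\beta=1/(4n)$. There is a constant $S_0\ge3n$ with the following property. If $S\ge S_0$, and $I$ is a closed interval of length at most $S^{1+\beta}$ on which $\operatorname{dist}(\cdot,Z_X)\ge KS$, then $c^Tx^k\in I$ for at most $4n+1$ values of $k$.*

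PROOF. These iterates are consecutive by Lemma 2.3. Consider a step from one of them to the next. We have $s\ge S$ by Lemma 2.2(iii), and $\lambda s^2\le2S^{1+\beta}$ by Lemma 2.1(iv). As $\lambda s\ge1/2$,

$$s\le4S^{1+\beta},\qquad\lambda s\le2S^\beta,\qquad\lambda\le2S^{\beta-1}.$$

No residual grows by more than the factor $1+\lambda\delta\le4S^\beta$.

For large $S_0$ we have $\lambda<1$, so there is an index $j$ with $d_j=-\theta=1-1/\lambda$. For this index $r_j^+=\lambda r_j$, and $|y_j|\ge\theta-\sqrt n\ge S^{1-\beta}/4$. Lemma 2.2(ii) gives, again for large $S_0$,

$$S^{1-\beta}/(4K)\le r_j\le64KS^{1+3\beta}\le S^2.$$

Now let

$$\Pi=\sum_i\min\{\log^+r_i,\ 2\log S\}.$$

The $j$th term falls by at least $(1-\beta)\log S-\log4K$. Each other term rises by at most $\beta\log S+\log4$. So $\Pi$ falls by at least $\frac34\log S-O(1)$, which exceeds $\frac12\log S$ for large $S_0$. Since $0\le\Pi\le2n\log S$, there are at most $4n$ such steps. ∎

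Fix $S_0$ large enough that, in addition, the sequence $S_{m+1}=S_m^{1+\beta}/K$ satisfies

$$\log\log S_{m+1}\ge\log\log S_m+1/(5n).\tag{3.5}$$

This is possible because $\log(1+\beta)>4\beta/5$. It remains to bound the time spent near the vertex values. Here the weights are used to discount large residuals.

**LEMMA 3.4.** *There is a constant $C_1$ such that, before the first iterate with $c^Tx-z^*\le C_1$, only $O(1)$ iterates satisfy $\operatorname{dist}(c^Tx,Z_X)<KS_0$.*

PROOF. Let $I$ be one of the at most $V$ components of $\{t:\operatorname{dist}(t,Z_X)<KS_0\}$. It has length $O(1)$, and the iterates with values in $I$ are consecutive. For a step from one of them to the next, Lemma 2.1(iv) gives $s=O(1)$. Hence $\delta=O(1)$, and $\lambda\ge\lambda_0$ for a constant $\lambda_0>0$.

Subsets of the rows generate finitely many closed cones. Let $\gamma_0>0$ be the least distance from $c$ to those that do not contain it. In the identity

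$$c=\sum_i a_i(1-d_i)/r_i,$$

the terms with $r_i>T$ total less than $\gamma_0$ in norm, for a suitable constant $T\ge1$.

Suppose $d_i\le1$ whenever $r_i\le T$. Then $c$ is at distance less than $\gamma_0$ from the cone of these rows, and so belongs to it. Thus $c=A^Tu$, where $u\ge0$ is supported on these rows and is taken from a finite list. By weak duality $c^Tx-z^*\le r^Tu\le C_1$ for a constant $C_1$. Consequently, while $c^Tx-z^*>C_1$, each step considered has an index with

$$r_i\le T,\qquad d_i>1.\tag{3.6}$$

Now take

$$\omega(r)=\min\{1,(T/r)^\varepsilon\},\qquad\psi(r)=\int_r^\infty\frac{\omega(t)}{t}\,dt,\qquad\Phi=c^Tx+\sum_i\psi(r_i).$$

By Lemma 2.2(ii),

$$(1-\omega_i)|y_i|\le\varepsilon\log^+(r_i/T)\,Ks^2/r_i=O(\varepsilon),$$

so $y^Td=y^T\Omega d+O(\varepsilon)$. Lemma 3.1, with $v=d$, gives

$$\Phi^+-\Phi\le\lambda\left\{(y-q)^T\Omega d+\tfrac12d^T\Omega d+O(\varepsilon)\right\}=\lambda\left\{-\tfrac12d^T\Omega d+O(\varepsilon)\right\}.$$

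By (3.6), $d^T\Omega d>1$. Fix $\varepsilon$ so that each such step reduces $\Phi$ by at least $\lambda_0/4$. By Lemma 3.2, the values of $\Phi$ at these iterates lie in an interval of length $|I|+n\psi(\gamma)=O(1)$. This bounds their number. ∎

PROOF OF THEOREM 1.1. Part (i) is Lemma 3.2.

By Lemma 2.3 the objective stays in $[z^*,z^*+\tau+O(1)]$, so its distance from $Z_X$ is at most $\tau+O(1)$. The set

$$\{t:KS_m\le\operatorname{dist}(t,Z_X)\le KS_{m+1}\}$$

is a union of at most $2V$ intervals to which Lemma 3.3 applies with $S=S_m$. By (3.5), only $5n\log\log\tau+O(1)$ values of $m$ are needed. Since $4n+1\le5n$, these sets account for at most $50n^2V\log\log\tau+O(1)$ iterates.

By Lemma 3.4, some $l\le50n^2V\log\log\tau+O(1)$ therefore has $c^Tx^l-z^*\le C_1$. Lemma 2.3 now gives (ii).

For (iii), let $\hat x$ minimize $f$, so that $c^T\hat x-z^*\le n$. Hoffman's theorem [7] bounds the distance of a feasible point from the optimal set by a constant times $c^Tx-z^*$, the constant depending only on $A$ and $c$. If the optimum is unique, it follows that $\|x^l-\hat x\|=O(1)$. Together with (i) this gives $f(x^l)-f(\hat x)=O(1)$. By Lemma 2.1(ii), $\delta\le1/4$ after $O(1)$ further steps, and by Lemma 2.1(i) this persists. ∎

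## 4. General line searches

In this section all implied constants are absolute.

PROOF OF THEOREM 1.2. The iterates, $Z$ and $W$ are unaffected by row scaling, so assume $u^0=e$. Then

$$f=b^Te+\sum_i(r_i-\log r_i),$$

and each summand is initially at most $\tau$. Since $r-\log r\ge r/2$ and $f$ decreases, $\sum r_i\le2n\tau$ at every iterate. Thus the objective stays in an interval of length $2n\tau$. By (2.2) and Lemma 2.1(iii),

$$s\le2n\tau,\qquad r_i/r_i^+\le3n\tau.\tag{4.1}$$

Put $\Lambda=\log(n\tau)$, $\phi=-\sum\log r_i$, and $U=\{t:\operatorname{dist}(t,Z)<3n\}$. Consider iterates $x^0,\dots,x^l$, all but the last of which have $\delta>1/4$. By Lemma 2.3 they form consecutive runs, at most one for each component of $U$ or of its complement. There are at most $2|Z|$ steps between runs, and each raises $\phi$ by $O(n\Lambda)$.

*Runs outside $U$.* Here $s\ge3\sqrt n$, so Lemma 2.1(iv) applies. Put $\ell=\lambda s\ge1/2$. A step starting at distance $z\le\sqrt n\,s$ from $Z$ has $\eta/z\ge\ell/(2\sqrt n)$.

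The integral of $1/\operatorname{dist}(t,Z)$ over the interval traversed by this step is at least $\log(1+\eta/z)$. Over the whole run it is at most $2\log(1+\tau)$. By concavity of the logarithm,

$$\sum_{\text{run}}\log(1+2\ell)\le8\sqrt n\log(1+\tau).\tag{4.2}$$

In particular the run has $O(\sqrt n\,\Lambda)$ steps.

Fix $i$, and call a step *abrupt* if $r_i^+<r_i/2$ and $\lambda<1/(4\sqrt n)$. In any other step, either $r_i/r_i^+\le2$ or $\eta\le6\sqrt n\,\ell^2$. In both cases $r_i/r_i^+\le2n(1+2\ell)^2$, by Lemma 2.1(iii). By (4.2), the decreases in $\log r_i$ over these steps total $O(n\Lambda)$.

In an abrupt step $|d_i|>2\sqrt n$, so $|y_i|>1$. By Lemma 2.2(i) and (4.1), there is a basis $\sigma$ with

$$1/(6n\tau)\le r_i^+|u_i^\sigma|\le r_i|u_i^\sigma|\le8n^2\tau^2.$$

Thus all abrupt steps move $\log r_i$ within a fixed union of at most $W$ intervals, each of length $O(\Lambda)$.

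If $\log r_i$ ends the run below its initial value, each intermediate value is passed downwards by some step. Its net decrease is therefore $O((W+n)\Lambda)$. Summing over $i$, the net increase of $\phi$ in the run is $O(n(W+n)\Lambda)$.

*Runs inside $U$.* We have $\phi(x^0)-\phi(x^l)\le n\log\tau+n\log(2n\tau)$. With the preceding bounds, this shows that the total net decrease of $\phi$ in these runs is $O(n|Z|(W+n)\Lambda)$. The total net decrease of $c^Tx$ in them is at most $6n|Z|$. Each of their steps reduces $f=c^Tx+\phi$ by at least $1/40$, and the theorem follows. ∎

REMARK 4.1. If $A$ is totally unimodular and $b,c$ are integral in the original units, then $W\le\|c\|_1+1$ and $|Z|\le2\|b\|_1\|c\|_1+1$. The bound is then polynomial in $n$, $\|b\|_1$, $\|c\|_1$ and $\log\tau$.

## 5. Examples

Put $M=1/\mu$ and let $M\to\infty$. The examples are written in the scaled variables.

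EXAMPLE 5.1. Let $r(x)=Me+Ax$, where

$$A=\begin{bmatrix}0&3\\1&4\\1&-4\\-2-\kappa&0\end{bmatrix},\qquad c=A^Te=\begin{bmatrix}-\kappa\\3\end{bmatrix},\qquad\kappa\in\{0,\tfrac12\}.$$

Start at $x^0=0$, which in the original variables minimizes $B(\cdot,1)$, and use $\lambda^1$. Initially $d=(1-M)q$, where

$$q=\tfrac1{41}(9,12,-12,0)^T+\tfrac{2\kappa}{33}(0,-2,-2,5)^T.$$

In both cases $q_2$ is strictly the largest component. The first step therefore gives $r_2=O(1)$, and $x^1/M$ tends to an interior point of the second edge.

The objective decreases along this edge in the direction $g=(4,-1)^T$. Since $|c^Tg|/\|R^{-1}Ag\|\le s\le K\|r\|$, at $x^1$ we have $s\asymp M$. Hence $-c^Th\asymp M^2$, while $a_2^Th=O(1)$, so the direction of $h$ tends to that of $g$. Constraint 1 is met first in this direction. Thus $\theta=-d_1\asymp M$, and at $x^2$ both $r_1$ and $r_2$ are $O(1)$.

(a) If $\kappa=1/2$, the optimum is unique and nondegenerate, with $r_2=M/15$. Since $r_2^+\le r_2(3+Kr_2)$, the quantity $3+Kr_2$ is at most squared by each step. At least $\log_2\log M-O(1)$ steps are needed to bring the objective within $O(1)$ of $z^*$. So the order in Theorem 1.1 is attained.

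(b) If $\kappa=0$, then $c=a_1$ and the optimal set is an edge. By Lemma 2.3, $r_1=c^Tx-z^*$ remains $O(1)$. By (2.2) so does $s$, and hence $r_2$ grows by at most a bounded factor at each step.

If $\delta\le1/4$, the first component of $A^TR^{-1}(e-d)=c$ gives $r_2\ge0.3\,r_4$. Also $2r_2+r_4\ge M/3$ on $X$. Completion therefore requires $r_2\asymp M$, and so at least a constant times $\log M$ steps. Thus uniqueness cannot be dropped from Theorem 1.1(iii), and the order in Theorem 1.2 is attained from a point on the central trajectory.

EXAMPLE 5.2. Minimize $x_1+x_2$ subject to $x\ge0$, starting from $(M,M)$ and using the damped step. By symmetry, each step leaves at least the fraction $1-1/\sqrt2$ of each coordinate. At least a constant times $\log M$ steps are required.

EXAMPLE 5.3. Minimize $x_1+x_2+x_3$ subject to $x\ge0$ and $x_1\le M$, using the exact line search. The optimum is unique and nondegenerate, $Z=\{0,M\}$, and $f=\sum f_j(x_j)$ is separable. Put $\varepsilon=M^{-2/3}$ and start from

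$$x^0=(M-1,\ 1+\varepsilon/2,\ 1+\varepsilon).$$

This point satisfies the hypotheses of Theorem 1.1 with $\tau=O(M)$.

In the first step $h_1\to-2$, and

$$L(\lambda)=-2-\frac2{1+2\lambda}+\frac{\varepsilon}{1-\lambda\varepsilon}+o(1),\qquad0\le\lambda<1/\varepsilon.$$

So $1-\lambda^*\varepsilon\asymp\varepsilon$. The new point has $M-x_1\asymp1/\varepsilon$, $x_2\to1/2$ and $x_3\asymp\varepsilon$.

In the second step $-h_1\asymp M^{4/3}$, so $\lambda=O(M^{-1/3})$, and $x_2,x_3$ change by factors $1+o(1)$. Their contributions to $L$ are bounded, so $f_1'(x_1^+)\to0$ and $x_1^+\to1$. From then on $c^Tx\le12$ by Lemma 2.3. Hence $s\le12$, $\lambda\ge1/15$ and $r_i/r_i^+\le16$.

Consider any later step with $x_3,x_3^+\le1/2$. Since $h_3=x_3(1-x_3)$, we have $x_3^+\ge\frac{31}{30}x_3$, and

$$(x_3^+-x_3)f_3'(x_3^+)=-(1-x_3/x_3^+)(1-x_3^+)\le-1/62.$$

Exactness means that $\sum_j(x_j^+-x_j)f_j'(x_j^+)=0$. So for $j=1$ or $j=2$ the corresponding term is at least $1/124$, and $|f_j'(x_j^+)|\ge1/1488$. This coordinate has crossed the minimizer of $f_j$, which exceeds $1/2$. Therefore $x_j^+\ge1/32$ and $f_j''(x_j^+)\le1025$.

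The next correction thus has $|h_j|$ bounded below by an absolute constant. As $x_j$ remains in $(0,12]$, the next step length is bounded. The same is true of the step from $x^2$, where $h_2\to1/4$.

Consequently $x_3$ grows by at most a bounded factor per step while $x_3\le1/2$, and during this time $\delta\ge1-x_3\ge1/2$. The exact search needs at least a constant times $\log M$ steps to complete the minimization. From the same point, $\lambda^1$ needs $O(\log\log M)$.

The results are summarised in Table 5.1. Each entry is an upper bound for every fixed problem with a unique optimum, over starting points with $r_i\ge\mu$ and bounded objective. Each is attained by some such problem and starting points.

TABLE 5.1. Worst case order of the number of steps to reach $\delta\le1/4$.

| Step length | Order as $\mu\to0$ |
|---|---|
| $1/(1+\delta)$ | $\log1/\mu$ |
| $\lambda^1$ | $\log\log1/\mu$ |
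| $\lambda^*$ | $\log1/\mu$ |

The starting point in Example 5.3 depends on $\mu$, and no claim is made that the exact search is typically slower. The number $V$ can be exponential in $p$, and the constant $C$ has not been estimated, so Theorem 1.1 is not a polynomial time bound. Barrier terms with fixed positive rational weights are covered by repeating rows, but the constants then depend on the weights. A comparable bound for the modified barrier functions of [13], whose weights tend to zero, is not proved here.
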